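# One (class) SVM, Three Short Lemmas: A Simpler Proof for Overlapping Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A researcher can work in several fields, and an article can treat several subjects. In common models of such overlap, the data lie near a cone whose corners are the pure types. Mao, Sarkar and Chakrabarti proved that their SVM-cone algorithm recovers the weights of every point in this cone. We give a proof of about one page, using only inner products and norm inequalities. It needs no perturbation bound for the SVM normal vector or for an inverse Gram matrix. It covers the same algorithm over the same range of noise, and gives a smaller error bound with explicit constants. We also derive the per-node and per-word guarantees for networks and topic models.

## 1 Introduction

Many data sets resist being split into disjoint groups. A protein may serve several functions, and a film may be both a comedy and a western. Mixed membership blockmodels [3], their degree-corrected versions [4, 5], and topic models with anchor words [6] describe each object as a non-negative mixture of $K$ pure types. After a spectral embedding, the objects lie near a cone with $K$ corners. Once the corners are located, regression gives the mixtures.

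There are several ways to locate them. OCCAM [5] relies on $k$-medians, and Mixed-SCORE [4] turns the cone into a simplex by taking ratios of eigenvectors. Successive projection extracts the vertices of a simplex one at a time; its robustness is studied in [7, 8, 9]. Park and Arroyo [10] search among candidate corner sets on the sphere. The SVM-cone algorithm of Mao, Sarkar and Chakrabarti [1] normalizes the points, fits a one-class SVM [11], and clusters the points in a thin slab along the fitted hyperplane.

The main result of [1], Theorem 2.8, bounds the error of SVM-cone in every row. Its proof passes through eleven lemmas (A.1, D.1, E.1–E.7, F.1 and F.2 there). It solves the population SVM by duality, shows that the empirical normal vector is close to the population one, locates the near-corners by a quadratic inequality, and perturbs an inverse Gram matrix. Later papers change the spectral input or sharpen its analysis [12, 13], and refer to [1] for corner finding. We know of no other proof of the theorem.

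In this paper we replace that chain with three observations.

1. **The two normal vectors need not be compared.** The corners have non-negative slack above the empirical hyperplane, and a weighted average of these slacks is at most twice the noise. Hence each slack is small.
2. **A linear inequality identifies near-corners.** The inner product of a point with one corner bounds its total weight on all the others.
3. **Regression is easy in $\ell_1$.** In that norm, passing from the true corners to the selected ones is a change of basis close to the identity.

From [1] we keep the algorithm, the explicit population hyperplane, the lower bound on the empirical margin, and the bound on the total weight of a point in the slab. All that we use is proved again here. The tools behind the three observations are familiar. The first is approximate complementary slackness, the second is related to the strong convexity argument of Gillis and Vavasis [7], and $\ell_1$ conditioning is used for topic models in [6].

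## 2 Proposed work

We study the two problems posed in [1].

**Problem 1 (Ideal cone problem).** Let $Z=MY_P$, where $M\in\mathbb R_{\ge0}^{n\times K}$ has no zero row, and the rows $p_1,\dots,p_K$ of $Y_P$ are linearly independent unit vectors, called corners. Each corner occurs among the normalized rows $y_i=z_i/\|z_i\|$, say $p_k=y_{I(k)}$. Recover $M$ from $Z$.

**Problem 2 (Empirical cone problem).** Recover $M$ from a matrix $\hat Z$ whose normalized rows satisfy $\|\hat y_i-y_i\|\le\epsilon$ for all $i$.

**Notation:** Rows of a matrix, such as $z_i$ and $m_i$, are written as column vectors. Unmarked norms are Euclidean or spectral. We write $\lambda^*(\cdot)$ for the smallest nonzero singular value, and $\kappa(\cdot)$ for the ratio of the largest one to it. Put
$$G=Y_PY_P^T,\qquad \lambda=\lambda_K(G),\qquad \kappa=\kappa(G),\qquad \sigma=\sqrt{\lambda/K}.$$
Since $G$ has unit diagonal, $\lambda\le1$ and $\kappa\ge1/\lambda$. For $x\in\mathbb R^K$ and $k\ne l$, the bound $\|Y_P^Tx\|\ge\sqrt\lambda\|x\|$ and the triangle inequality give
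$$\sigma\|x\|_1\le\|Y_P^Tx\|\le\|x\|_1,\qquad 1-G_{kl}=\tfrac12\|p_k-p_l\|^2\ge\lambda. \tag{1}$$

### 2.1 The Ideal Cone Problem

The one-class SVM is the program
$$\text{maximize } b\quad\text{subject to}\quad w^Ty_i\ge b\ \text{ for all } i,\quad \|w\|\le1. \tag{2}$$
Throughout we assume Condition 2 of [1].

**Condition 1.** $G^{-1}\mathbf 1\ge\eta\mathbf 1$ for some $\eta>0$.

Define
$$b=(\mathbf 1^TG^{-1}\mathbf 1)^{-1/2},\qquad \beta=b^2G^{-1}\mathbf 1,\qquad w=Y_P^T\beta/b. \tag{3}$$
Substitution shows that $\|w\|=1$, that $Y_Pw=b\mathbf 1$, and that $\beta$ is a probability vector with entries at least $\eta b^2$. Thus $\eta b^2\le1/K$, and (1) gives $\sigma\le b\le1$.

Write $y_i=Y_P^Ta_i$, where $a_i=m_i/\|z_i\|\ge0$. The total weight $r_i=\|a_i\|_1$ is at least $1$ by (1), so
$$w^Ty_i=b\,r_i\ge b. \tag{4}$$
Hence $(w,b)$ is feasible for (2). We will not need its optimality. Exact recovery in Problem 1 is the case $\hat Z=Z$, $\epsilon=\delta=0$ of Theorem 2.4 below.

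### 2.2 The Empirical Cone Problem

**Algorithm 1 (SVM-cone [1]).** The inputs are $\hat Z$, $K$ and a width $\delta$.

1. Solve (2) for the points $\hat y_i$, obtaining $(\hat w,\hat b)$.
2. Form the slacks $s_i=\hat w^T\hat y_i-\hat b\ge0$ and the slab $S=\{i:s_i\le\delta\}$.
3. Split the points of the slab into $K$ clusters. Let $C$ contain one index from each, and let $\hat Y_C$ have rows $\hat y_i$, $i\in C$.
4. Return $\hat M=\hat Z\hat Y_C^T(\hat Y_C\hat Y_C^T)^{-1}$.

The slab must be wide enough to hold the corners and narrow enough to separate them. In the three lemmas we assume
$$\frac{2\epsilon}{\eta b^2}\le\delta\le\frac{b\lambda^{3/2}}{100},\qquad\text{and we put}\qquad\tau=\frac{10\delta}{b\lambda}. \tag{5}$$
Since $\eta b^2\le1/K$, it follows that
$$2\epsilon\le\delta\le\frac b{100},\qquad \tau\le\frac{\sqrt\lambda}{10},\qquad \epsilon\le\frac\delta{2K}=\frac{b\sigma^2\tau}{20}\le\frac{\sigma\tau}{20}. \tag{6}$$

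**Lemma 2.1 (The slab contains every corner).** We have $\hat b\ge b-\epsilon$, and $I(k)\in S$ for all $k$.

Conversely, a point in the slab puts almost all its weight on one corner.

**Lemma 2.2 (The slab contains only near-corners).** For each $i\in S$ there is a $k$ with $\|a_i-e_k\|_1\le\tau$.

Let $S_k=\{i\in S:\|a_i-e_k\|_1\le\tau\}$. These sets are the clusters of step 3.

**Lemma 2.3 (The clusters are well separated).** The sets $S_1,\dots,S_K$ are nonempty and partition $S$. The distance $\|\hat y_i-\hat y_j\|$ is at most $\sqrt\lambda/4$ within a set, and exceeds $\sqrt\lambda$ between different sets.

Single linkage, for example, finds exactly this partition. We order the representatives so that the $k$th lies in $S_k$, which fixes the permutation of the columns of $\hat M$.

**Theorem 2.4 (Row-wise recovery).** Assume Condition 1.

**(a)** If (5) holds, then for every choice of representatives, $\hat Y_C$ has rank $K$ and
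$$\|\hat m_i-m_i\|_1\le\frac32\tau\|m_i\|_1+\frac2\sigma\|\hat z_i-z_i\|\qquad\text{for all } i. \tag{7}$$

**(b)** As in [1], let $\zeta=4/(\eta b^2\sqrt\lambda)$ and $\delta=(\zeta+2)\epsilon$, and suppose that
$$\epsilon\le\frac1{600}\cdot\frac{\eta\lambda^3}{K^{1.5}\sqrt\kappa}.$$
Then (5) holds, and every row with $\|\hat z_i-z_i\|\le\epsilon\|z_i\|$ satisfies
$$\|\hat m_i-m_i\|_1\le2\tau\|m_i\|_1\le\frac{30K\zeta\|z_i\|}{\lambda^2}\,\epsilon. \tag{8}$$

The proofs are in Appendices A and B. Theorem 2.8 of [1] bounds the $\ell_2$ error by $c_M\kappa K\zeta\|z_i\|\epsilon/\lambda^{2.5}$, for an unspecified constant $c_M$. The bound (8) saves a factor $\kappa/\sqrt\lambda$ and holds in the larger $\ell_1$ norm.

*Remark 2.1 (Row lengths).* Some control of $\|\hat z_i\|$ is necessary, since $\hat Z=2Z$ has $\epsilon=0$ but $\hat M=2M$. The statement in [1] leaves this implicit. The last line of its proof uses $\max_j\|\hat z_j-z_j\|<\epsilon\|z_i\|/2$, which is stronger than our requirement. With no assumption on lengths, applying (b) to the normalized matrices gives
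$$\big\|\hat m_i/\|\hat z_i\|-m_i/\|z_i\|\big\|_1\le30K\zeta\epsilon/\lambda^2\qquad\text{for all } i.$$

*Remark 2.2 (Sharpness, and why we use $\ell_1$).* In the setting of (b), take $K\ge2$, $Y_P=I_K$, $\eta=1$ and $t=\sqrt K\delta$. Let $\hat Z=Z$ have the rows $e_1,\dots,e_K$, the tilted rows $e_k+te_1$ for $k\ge2$, and the row $\mathbf 1$. The tilted rows have slack at most $bt=\delta$, so they may be selected along with $e_1$. The first weight of the row $\mathbf 1$ is then wrong by $(K-1)t\ge(K-1)\zeta\epsilon\|\mathbf 1\|$. So (8) is sharp up to a constant when $\lambda=1$.

At the largest permitted $\epsilon$, this example has $\|\hat Y_C-Y_P\|$ of order $\sqrt K$. The regression step in [1] takes this spectral norm to be small, so it does not reach the whole stated range of $\epsilon$. The $\ell_1$ argument does.

## 3 Applications

This section is not needed for Theorem 2.4. It shows that the statistical guarantees of [1] follow from it. The proofs are in Appendix C.

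Consider a population matrix $P=\rho XBX^T$, with $B$ symmetric and invertible. Let $V$ hold its $K$ leading eigenvectors, and put $\Sigma=X^TX$ and $g_k=\sqrt{(\Sigma^{-1})_{kk}}$.

**Assumption 3.1.** The matrix $X\in\mathbb R_{\ge0}^{n\times K}$ has no zero row. For each $k$, some row is a positive multiple of $e_k$. Also $\kappa(\Sigma)=O(1)$.

**Lemma 3.1 (The eigenvector cone).** The matrix $Z=VV^T$ is an ideal cone with $M=X\operatorname{diag}(g)$ and $\lambda\ge1/\kappa(\Sigma)$. Condition 1 holds with $\eta=1$. Moreover, $\|z_i\|^2=x_i^T\Sigma^{-1}x_i$ and $\lambda^*(P)\ge\rho\lambda^*(B)\lambda_K(\Sigma)$.

We keep a general $\eta$ below, for comparison with [1]. The algorithm is run on $\hat Z=\hat V\hat V^T$ with $\delta=(\zeta+2)\epsilon$. Here $\hat V$ is the empirical counterpart of $V$, and $\epsilon$ is the noise bound given in Appendix C.

### 3.1 Network models

Let $x_i=\gamma_i\theta_i$ with $\|\theta_i\|_q=1$. The case $q=1$ is the degree-corrected mixed membership blockmodel, and $q=2$ is OCCAM. Suppose that $\max_{ij}P_{ij}\le\rho$ and that all diagonal entries of $B$ equal a fixed positive constant. We observe independent $A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(P_{ij})$, and $\hat V$ holds the $K$ leading eigenvectors of $A$.

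Following [1], let $\hat d_k=(\hat y_{c_k}^TA\hat y_{c_k})^{1/2}$, where $c_k$ is the $k$th representative. Let $\hat\theta_i$ be row $i$ of $\hat M\operatorname{diag}(\hat d)$, scaled to unit $\ell_q$ norm. If a step is undefined, return any vector of unit $\ell_q$ norm.

**Theorem 3.2 (Per-node error).** Under Assumption 3.1, suppose that for some constant $\xi>1$,
$$\rho\lambda_K(\Sigma)\ge\gamma_{\max}^2,\qquad \rho\lambda^*(B)\lambda_K(\Sigma)\ge4\sqrt{n\rho}\,(\log n)^\xi. \tag{9}$$
Put $\psi=\min\{K,\kappa(P)\}^2$. With probability $1-O(Kn^{-2})$, up to a permutation of the communities,
$$\max_i\|\hat\theta_i-\theta_i\|_q=\tilde O\!\left(\frac{\gamma_{\max}K^{2.5}\,\psi\,n^{3/2}}{\gamma_{\min}\,\eta\,\lambda^*(B)\,\lambda_K(\Sigma)^2\sqrt\rho}\right).$$

*Remark 3.1.* This is the rate of [1, Theorem 3.2]. There $\theta_i\sim\mathrm{Dirichlet}(\alpha)$, so $\mathbb E\,\theta_i\theta_i^T\succeq I/v$, where $v=\alpha_0(1+\alpha_0)/\alpha_{\min}$ and $\alpha_0=\sum_k\alpha_k$. The matrix Chernoff bound [15] gives $\lambda_K(\Sigma)\ge\gamma_{\min}^2n/(2v)$, except with probability $Ke^{-n/(8v)}$. The hypotheses in [1] are
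$$2v\le\min\left\{\sqrt{\frac n{27\log n}},\ \frac{n\rho\gamma_{\min}^2}{\gamma_{\max}^2}\right\},\qquad \lambda^*(B)\ge\frac{8v(\log n)^\xi}{\gamma_{\min}^2\sqrt{n\rho}}.$$
They make the exceptional probability $O(Kn^{-2})$, and imply (9) outside that event.

### 3.2 Topic Models

Let $T\in\mathbb R_{\ge0}^{n\times K}$ and $H\in\mathbb R_{\ge0}^{K\times D}$ have unit column sums, and put $W=TH$. Here $X=T$, $B=HH^T$, $\rho=1$ and $\gamma_i=\|t_i\|_1$. There are $D$ independent documents of length $N$, each split into two independent halves. The count matrices $A_1,A_2$ of the halves have $\mathrm{Binomial}(N/2,W_{ij})$ entries.

Let $\hat V$ hold the $K$ leading left singular vectors of $U=4A_1A_2^T/N^2$. Obtain $\hat T$ by scaling the columns of $\hat M$ to unit $\ell_1$ norm. Write $L=\log\max(n,D)$.

**Theorem 3.3 (Per-word error).** Under Assumption 3.1, suppose that $\lambda_K(HH^T)=\Omega(D)$ and that every nonzero entry of $P$ is at least $NL$. With probability $1-O(D^{-2})$, up to a permutation of the topics,
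$$\max_i\frac{\|\hat t_i-t_i\|}{\|t_i\|}=O\!\left(\frac{K^3}{\eta\,\gamma_{\min}}\sqrt{\frac L{DN}}\right),$$
provided that the quantity in parentheses is below a sufficiently small constant.

This saves a factor $K\gamma_{\max}/\gamma_{\min}$ over [1, Theorem 3.4]. That theorem does not state a small-noise proviso, but its proof also uses one.

## 4 Conclusions

The guarantee for SVM-cone rests on two properties of the fitted hyperplane: it is feasible, and its margin is at least $b-\epsilon$. Averaging the slacks puts every corner in the slab. One inner product shows that the slab holds only near-corners, and a change of basis in $\ell_1$ controls the regression. The argument is shorter than the original one and gives a stronger bound.

# Appendix

## A Corner finding with empirical inputs

**Proof of Lemma 2.1.** By (4), the pair $(w,b-\epsilon)$ is feasible for the empirical SVM, so $\hat b\ge b-\epsilon$. Since $\sum_k\beta_kp_k=bw$,
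$$\sum_k\beta_ks_{I(k)}\le b\,\hat w^Tw+\epsilon-\hat b\le2\epsilon.$$
Every term is non-negative and $\beta_k\ge\eta b^2$. Hence $s_{I(k)}\le2\epsilon/(\eta b^2)\le\delta$. ∎

**Proof of Lemma 2.2.** Drop the index $i$, so that $y=\sum_la_lp_l$ and $r=\sum_la_l\ge1$. Feasibility gives $\hat w^Tp_l\ge\hat b-\epsilon$ for every corner. Therefore
$$r(\hat b-\epsilon)\le\hat w^Ty\le\hat b+\delta+\epsilon.$$
By Lemma 2.1 and (6), $\hat b-\epsilon\ge4b/5$, so
$$r-1\le\frac{\delta+2\epsilon}{\hat b-\epsilon}\le\frac{5\delta}{2b}=\frac{\lambda\tau}4.$$
Since $\sum_la_l\,p_l^Ty=\|y\|^2=1$, some $k$ has $p_k^Ty\ge1/r$. For this $k$, (1) gives
$$\lambda\sum_{l\ne k}a_l\le\sum_la_l(1-G_{kl})=r-p_k^Ty\le r-\frac1r\le2(r-1)\le\frac{\lambda\tau}2.$$
So the weights other than $a_k$ sum to at most $\tau/2$. As $1\le r\le1+\tau/4$, we also have $|a_k-1|\le\tau/2$. ∎

**Proof of Lemma 2.3.** The sets cover $S$ by Lemma 2.2, and $I(k)\in S_k$ by Lemma 2.1. For $i\in S_k$, (1) and (6) give
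$$\|\hat y_i-p_k\|\le\tau+\epsilon\le\sqrt\lambda/8. \tag{10}$$
Distinct corners are at least $\sqrt{2\lambda}$ apart. Since $\sqrt2-1/4>1$, the triangle inequality gives the remaining claims. ∎

## B Consistency of inferred parameters

**Proof of Theorem 2.4.** (a) Let $c_k\in S_k$ be the representatives, and let $Q$ be the matrix with columns $a_{c_1},\dots,a_{c_K}$. The columns of $Y_P^TQ$ are the $y_{c_k}$. For all $x$, the triangle inequality gives
$$\|Qx-x\|_1\le\tau\|x\|_1,\qquad \|\hat Y_C^Tx-Y_P^TQx\|\le\epsilon\|x\|_1.$$
By (1) and (6), it follows that
$$\|Qx\|_1\ge0.9\|x\|_1,\qquad \|\hat Y_C^Tx\|\ge(0.9\sigma-\epsilon)\|x\|_1\ge\frac\sigma2\|x\|_1.$$
Thus $Q$ is invertible and $\hat Y_C$ has rank $K$.

Put $u=Q^{-1}m_i$, so that $Y_P^TQu=z_i$. By step 4 of the algorithm, $\hat Y_C^T(\hat m_i-u)$ is the orthogonal projection of $\hat z_i-\hat Y_C^Tu$ onto the row space of $\hat Y_C$. Hence
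$$\frac\sigma2\|\hat m_i-u\|_1\le\|\hat z_i-\hat Y_C^Tu\|\le\|\hat z_i-z_i\|+\epsilon\|u\|_1.$$
Also $\|u-m_i\|_1\le\tau\|u\|_1$ and $\|u\|_1\le\|m_i\|_1/0.9$. Since $2\epsilon/\sigma\le\tau/10$, these three bounds give (7).

(b) We have $\zeta\ge4/(\eta b^2)\ge4$, so $2\epsilon/(\eta b^2)\le\delta\le1.5\,\zeta\epsilon$. Using $b\ge\sigma$ and $\kappa\ge1/\lambda$,
$$\frac\delta{b\lambda^{3/2}}\le\frac{6\epsilon}{\eta b^3\lambda^2}\le\frac{6K^{1.5}\sqrt\kappa\,\epsilon}{\eta\lambda^3}\le\frac1{100}.$$
This proves (5). If $\|\hat z_i-z_i\|\le\epsilon\|z_i\|$, then by (1) and (6) the last term of (7) is at most $\tau\|m_i\|_1/10$. Finally, $\tau\le15\zeta\epsilon/(\sigma\lambda)$ and $\|m_i\|_1\le\|z_i\|/\sigma$, which gives (8). ∎

## C Error bounds for the applications

**Proof of Lemma 3.1.** We have $Z=X\Sigma^{-1}X^T=MY_P$, with $Y_P=\operatorname{diag}(g)^{-1}\Sigma^{-1}X^T$. The matrix $G=\operatorname{diag}(g)^{-1}\Sigma^{-1}\operatorname{diag}(g)^{-1}$ is invertible with unit diagonal, and the pure rows of $X$ supply the corners.

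As observed in [1], $G^{-1}=M^TM$ has non-negative entries. By Cauchy–Schwarz, $(G^{-1})_{kk}\ge1/G_{kk}=1$. Hence $G^{-1}\mathbf 1\ge\mathbf 1$. Next, $1/\lambda_1(\Sigma)\le g_k^2\le1/\lambda_K(\Sigma)$ gives $\|G^{-1}\|\le\kappa(\Sigma)$. Finally, $\|z_i\|^2=Z_{ii}$, and the nonzero eigenvalues of $P$ are those of $\rho\Sigma^{1/2}B\Sigma^{1/2}$. ∎

Both applications use the following consequence. Suppose that $\|\hat z_i-z_i\|\le\epsilon\|z_i\|/2$ for all $i$. Normalization at most doubles a relative error, in any norm, so $\|\hat y_i-y_i\|\le\epsilon$. Now $1/\lambda$ and the ratios $g_k/g_l$ are $O(1)$, and the formula for $G$ gives $\kappa\le\kappa(\Sigma)^2=O(1)$. If $K^{1.5}\epsilon/\eta$ is below a small constant, Theorem 2.4(b) therefore shows that $\tilde X=\hat M\operatorname{diag}(g)^{-1}$ satisfies
$$\|\tilde x_i-x_i\|_1=O(\tau)\|x_i\|_1,\qquad \tau=O(K^{1.5}\epsilon/\eta). \tag{11}$$

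**Proof of Theorem 3.2.** We use the same two concentration results as [1]. Suppose that $P$ has rank $K$ and entries at most $\rho$, that $\mu:=\max_{i,k}|V_{ik}|\le\sqrt\rho$, and that $\lambda^*(P)\ge4\sqrt{n\rho}(\log n)^\xi$. The last condition forces $n\rho\ge16(\log n)^{2\xi}$. Then, with probability $1-O(Kn^{-2})$,
$$\|A-P\|=O(\sqrt{n\rho}),\qquad \max_i\|\hat z_i-z_i\|=\tilde O\!\left(\frac{\psi\sqrt{Kn\rho}\,\mu}{\lambda^*(P)}\right).$$
The first bound is [14, Theorem 5.2]. The second is the general low-rank theorem in the appendix of [2], restated in [1, Theorem I.3]. We have taken a union bound over rows and absorbed its additive term $(K+1)n^{-2\xi}$, using $\mu\ge n^{-1/2}$.

Lemma 3.1 gives $\mu\le\gamma_{\max}/\sqrt{\lambda_K(\Sigma)}$ and the lower bound on $\lambda^*(P)$, so (9) implies these hypotheses. It also gives $\|z_i\|\ge\gamma_{\min}K^{1/2-1/q}/\sqrt{\lambda_1(\Sigma)}$. Hence, for a polylogarithmic factor $\ell_n\ge1$, we may take
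$$\epsilon=\ell_nK^{1/q}\psi\,\frac{\gamma_{\max}}{\gamma_{\min}}\cdot\frac{\sqrt{n\rho}}{\rho\lambda^*(B)\lambda_K(\Sigma)}.$$
This is at least $1/\sqrt{n\rho}$, because $\lambda^*(P)\le\|P\|\le n\rho$.

Let $d_k^2=p_k^TPp_k=\rho B_{11}/g_k^2$ and $h=n/\lambda_K(\Sigma)$. Then $\rho B_{11}\lambda_K(\Sigma)\le d_k^2\le n\rho$, so $h\ge B_{11}$. We must show that the error is $O(E)$, where $E=K^{2.5-1/q}h\epsilon/\eta$. The error never exceeds $2$, so we may assume that $E$ is small. Then (11) applies. By (10) and $1/\sqrt{n\rho}\le\epsilon\le\tau$,
$$|\hat d_k^2-d_k^2|\le\|A-P\|+2\|P\|(\tau+\epsilon)=O(n\rho\tau).$$
Thus $\hat d_k/d_k=1+O(h\tau)$. Now
$$\hat M\operatorname{diag}(\hat d)/\sqrt{\rho B_{11}}=\tilde X\operatorname{diag}(\hat d_k/d_k).$$
Row $i$ of this matrix is within $O(h\tau)\|x_i\|_1=O(E)\|x_i\|_q$ of $x_i$ in $\ell_1$, and hence in $\ell_q$. Normalizing at most doubles the relative error. ∎

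**Proof of Theorem 3.3.** Let $R=U-P$. The entry $U_{ik}$ is a sum of $D$ independent terms in $[0,1]$. With $a=W_{ij}$ and $a'=W_{kj}$, the $j$th term has mean $aa'$ and variance at most
$$(a^2+2a/N)(a'^2+2a'/N)-a^2a'^2\le6aa'/N.$$
If $P_{ik}=0$, then $R_{ik}=0$. Otherwise $P_{ik}\ge NL$, and Bernstein's inequality gives
$$|R_{ik}|=O\big(\sqrt{P_{ik}L/N}+L\big)=O\big(\sqrt{P_{ik}L/N}\big),$$
simultaneously for all entries with probability $1-O(D^{-2})$. Since $\sum_kP_{ik}\le D\gamma_i$ and $\sum_{i,k}P_{ik}=D$,
$$\|e_i^TR\|=O\big(\sqrt{\gamma_iDL/N}\big),\qquad \|R\|=O\big(\sqrt{DL/N}\big).$$

As $\sum_i\gamma_i=K$, we have $\lambda_1(\Sigma)\ge\|T\mathbf 1\|^2/K\ge\gamma_{\min}$. Lemma 3.1 gives $\lambda^*(P)=\Omega(D\lambda_1(\Sigma))$. Also $\eta\le1/(Kb^2)\le1/\lambda=O(1)$, so the proviso ensures $\|R\|\le\lambda^*(P)/2$.

Write $\hat V=U\tilde V\hat E^{-1}$, where $\tilde V$ and $\hat E$ hold the leading right singular vectors and singular values of $U$. Weyl's inequality gives $\|\hat E^{-1}\|\le2/\lambda^*(P)$. Since $(I-Z)P=0$,
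$$(I-Z)\hat V=(I-Z)R\tilde V\hat E^{-1}.$$
Moreover, $\hat Z-Z=(I-Z)\hat Z-Z(I-\hat Z)$. The two terms have the same spectral norm, because the projections have equal rank. Therefore
$$\|\hat z_i-z_i\|\le\frac{2\|e_i^TR\|+4\|z_i\|\,\|R\|}{\lambda^*(P)}.$$
Dividing by $\|z_i\|\ge\gamma_i/\sqrt{K\lambda_1(\Sigma)}$ shows that we may take $\epsilon$ to be a constant multiple of $\gamma_{\min}^{-1}\sqrt{KL/(DN)}$.

By the proviso, (11) applies and $K\tau$ is small. Summing (11) over $i$ shows that each column of $\tilde X$ has $\ell_1$ norm $1+O(K\tau)$. Normalizing these columns gives $\hat T$, so
$$\|\hat t_i-t_i\|\le2\|\tilde x_i-t_i\|_1+O(K\tau)\|t_i\|=O(K\tau)\|t_i\|.$$
Substituting $\tau=O(K^{1.5}\epsilon/\eta)$ completes the proof. ∎
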